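# Exact Posterior Means and Variances for Variational Inverting Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational inverting network (VINet) of Jia, Wu, Li and Meng answers a Bayesian inverse problem with a Gaussian measure of covariance $(a+\delta A^{\alpha/2})^{-2}$, where the function $a$ is generated from the data. We determine which variance functions this family can express when $A$ is the Neumann Laplacian in dimension $n$ and $n/2<\alpha\le2$. Allow every $a\in L^2$ for which the operator is positive. Then every probability measure at finite Kullback–Leibler divergence from the Gaussian reference measure has the same mean and pointwise variance as exactly one member of the family, and that member is equivalent to the reference measure. The map from $a$ to the variance is a global analytic diffeomorphism onto an explicit convex set. No linearity, Gaussianity or smallness is assumed. We also show that the original training objective cannot learn the posterior variance. We replace it by a loss that is convex in the network output, needs no likelihood, and is minimized precisely at the true mean and variance. A generalization bound in function space follows.

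**Keywords:** Bayesian inverse problems, amortized inference, Whittle–Matérn fields, equivalence of Gaussian measures, uncertainty quantification

## 1. Introduction

In Bayesian inverse problems of partial differential equations (PDEs), the posterior is a measure on a space of functions (Stuart, 2010). It is usually reported through its mean and its pointwise variance. Building on Yue et al. (2019), Jia et al. (2023) proposed VINet to generate both in one pass of a neural network.

Working in function space restricts what such a network may output. Multiplying a Gaussian field by a function adjusts its variance (Daon and Stadler, 2018), but even a constant rescaling makes its law singular to the original. Jia et al. therefore vary only the zeroth-order coefficient $a$ of the elliptic operator that defines a Whittle–Matérn field (Lindgren et al., 2011), and they prove that this preserves equivalence. The coefficient then acts on the variance nonlinearly and nonlocally. Two questions remain.

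1. Can the family express the true posterior variance?
2. If it can, does training find it?

Several lines of work are related. Pinski et al. (2015) perturb the prior precision by a potential and minimize the Kullback–Leibler (KL) divergence to the posterior, which does not in general match variances. Adler and Öktem (2018) regress the mean and variance directly, which gives two functions but no measure. Schlosser et al. (2026) learn means and covariance actions in the linear Gaussian case. Baptista et al. (2026) learn transport maps with a Cameron–Martin structure.

The first question resembles the representability problem of density functional theory, which asks for a potential with a prescribed particle density. That problem was solved on the circle by Sutter et al. (2024, 2025), and near a given potential on closed manifolds by Su and Liu (2026). For the diagonal Green's function on the line, Killip and Vişan (2019) proved a local diffeomorphism theorem. We need a global result in up to three dimensions. In addition, our fields have infinite Dirichlet energy when $n\ge\alpha$, so the usual constrained energy minimization is unavailable.

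This work makes three contributions.

1. We characterize the variance functions of the VINet family. They are exactly the variance functions of all measures at finite KL divergence from the reference measure, and each occurs once (Theorem 2.1). To our knowledge, this is the first global representation theorem for the variances of Whittle–Matérn fields.
2. We show that the evidence lower bound of Jia et al. does not register arbitrarily large changes of the posterior variance (Proposition 2.4).
3. We give a convex loss whose minimizer has the exact posterior mean and variance, with an explicit calibration inequality and a generalization bound (Theorems 2.5 and 2.8).

Section 2 states the results, Section 3 checks their assumptions in examples, and Section 4 discusses limitations. The longer proofs are in the Appendix.

## 2. A Calibrated Variational Inverting Network

### 2.1 The Bayesian model

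Let $\Omega\subset\mathbb R^n$ be a bounded connected domain with smooth boundary, or a rectangular box. Let $A=-\Delta$ with the Neumann condition, and put
$$B=\delta A^{\alpha/2},\qquad \delta>0,\qquad n/2<\alpha\le2 .$$
The computations of Jia et al. use $n=\alpha=2$. We write $\|\cdot\|$ for the norm of $L^2=L^2(\Omega)$, and $\mathcal H_0$ for the domain of $B$ with its graph norm. This space embeds compactly in $C(\bar\Omega)$.

For $a\in L^2$, the operator $L_a=a+B$ is self-adjoint on $\mathcal H_0$. Let $\omega(a)$ be its lowest eigenvalue, and define
$$\mathcal A=\{a\in L^2:\omega(a)>0\},\qquad G_a=L_a^{-1},\qquad v_a(x)=\int_\Omega G_a(x,y)^2\,dy .$$
The set $\mathcal A$ is open and convex, and $v_a$ is continuous and positive (see Subsection 5.1).

Fix a constant $a_0=\epsilon_0^{-1}>0$, and abbreviate $L_{a_0},G_{a_0},v_{a_0}$ by $L_0,G_0,v_0$. The reference measure is $\gamma=\mathcal N(0,G_0^2)$, whose Cameron–Martin space is $\mathcal H_0$.

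The unknown $u\in L^2$ and the data $\boldsymbol d\in\mathbb R^{N_d}$ may have any joint law. The posterior $\mu^{\boldsymbol d}$ is the conditional law of $u$, with any unknown noise variances integrated out. For a measure $\mu$ on $L^2$ with finite second moment, put $m_\mu=\mathbb E^\mu u$ and $v_\mu=\mathbb E^\mu(u-m_\mu)^2$.

### 2.2 Parametric strategies

Let $\xi$ be white noise on $\Omega$. For $\theta=(f,a)\in\Theta:=L^2\times\mathcal A$, set
$$u_\theta=G_a(f+\xi),\qquad m_\theta=G_af,\qquad \nu_\theta=\mathcal N(m_\theta,G_a^2).$$
Thus $\nu_\theta$ is the law of $u_\theta$ and has variance function $v_a$. The parameter $\theta_0=(0,a_0)$ gives $\gamma$. Let
$$\mathcal V=\{v\in v_0+\mathcal H_0:\ \min_{\bar\Omega}v>0\}.$$

**Theorem 2.1.** *For a function $v$ on $\Omega$, the following are equivalent.*

1. *$v=v_\mu$ for a probability measure $\mu$ with $D_{\rm KL}(\mu\|\gamma)<\infty$.*
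2. *$v\in\mathcal V$.*
3. *$v=v_a$ for some $a\in\mathcal A$.*

*The map $a\mapsto v_a$ is a real-analytic diffeomorphism of $\mathcal A$ onto $\mathcal V$.*

**Corollary 2.2.** *If $D_{\rm KL}(\mu\|\gamma)<\infty$, there is exactly one $\theta^*=\theta^*(\mu)\in\Theta$ such that $\nu_{\theta^*}$ has mean $m_\mu$ and variance function $v_\mu$. The measure $\nu_{\theta^*}$ is equivalent to $\gamma$.*

**Remark 2.3.** Jia et al. require $a$ to lie between two positive constants. Since $a\mapsto v_a$ is injective, Corollary 2.2 fails for every proper subset of $\mathcal A$. Unbounded and sign-changing coefficients must therefore be admitted.

### 2.3 The evidence lower bound

Jia et al. consider a bounded linear forward operator $H:L^2\to\mathbb R^{N_d}$. For a training pair $(\bar u_0,\boldsymbol d)$, they use the prior $\mathcal N(\bar u_0,G_0^2)$ centered at the label $\bar u_0\in\mathcal H_0$, together with a fixed prior on the noise variances. They minimize the expected negative evidence lower bound.

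**Proposition 2.4.** *Let $g\in\mathcal H_0\cap\ker H$. Replace each label by $\bar u_0\pm g$, with an independent fair sign. The expected loss of every network increases by the same constant, while the variance of the label given the data increases by $g^2$.*

**Proof.** The data are unchanged because $Hg=0$. The label enters the loss only through
$$D_{\rm KL}\big(\nu_\theta\,\|\,\mathcal N(\bar u_0,G_0^2)\big)=\tfrac12\|L_0(m_\theta-\bar u_0)\|^2+D_{\rm KL}\big(\mathcal N(0,G_a^2)\,\|\,\gamma\big).$$
Averaging over the sign adds $\frac12\|L_0g\|^2$. The statement about the variance follows from independence. ∎

The space $\mathcal H_0\cap\ker H$ is infinite-dimensional. Hence the objective ignores uncertainty in the unobserved directions, whatever the architecture and the amount of training data.

### 2.4 A convex training loss

For $\theta=(f,a)\in\Theta$ and $u\in L^4(\Omega)$, define
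$$S(\theta;u)=\operatorname{tr}(G_a-G_0)+\langle f,G_af\rangle-2\langle f,u\rangle+\int_\Omega(a-a_0)u^2\,dx. \tag{2.1}$$
The difference $G_a-G_0=-G_a(a-a_0)G_0$ is of trace class even when $G_0$ is not. The construction is a renormalized Fenchel–Young loss (Blondel et al., 2020) for a randomly perturbed optimizer (Papandreou and Yuille, 2011; Berthet et al., 2020). In function space, the existence of its minimizer rests on Theorem 2.1.

For $D_{\rm KL}(\mu\|\gamma)<\infty$, put
$$\mathcal E(\theta;\mu)=\mathbb E^\mu[S(\theta;u)-S(\theta^*;u)],\qquad \operatorname{err}(\theta;\mu)^2=\|m_\theta-m_\mu\|^2+\|\sqrt{v_a}-\sqrt{v_\mu}\|^2 .$$

**Theorem 2.5.** *The loss $S$ is strictly convex in $\theta$, and*
$$\nabla_\theta S=\big(2(m_\theta-u),\ u^2-m_\theta^2-v_a\big). \tag{2.2}$$
*If $D_{\rm KL}(\mu\|\gamma)<\infty$, then $\theta^*(\mu)$ is the unique minimizer of $\mathbb E^\mu S$. With the same noise $\xi$ in $u_\theta$ and $u_{\theta^*}$,*
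$$\mathcal E(\theta;\mu)=\mathbb E\|L_a^{1/2}(u_\theta-u_{\theta^*})\|^2 . \tag{2.3}$$
*Moreover, $\mathcal E(\theta_0;\mu)\le2\epsilon_0D_{\rm KL}(\mu\|\gamma)$, and*
$$\operatorname{err}(\theta;\mu)^2\le2\|v_\mu\|_{L^1}^{1/2}\,\mathcal E(\theta;\mu)+4\,\mathcal E(\theta;\mu)^2. \tag{2.4}$$

By (2.2), the pair $(2(u_\theta-u),\,u^2-u_\theta^2)$ is an unbiased gradient estimate. It costs one solve with $L_a$ and involves neither a trace nor the forward model.

A small penalty removes the KL condition. This covers discontinuous unknowns, such as the Helmholtz sources of Jia et al.

**Corollary 2.6.** *Let $\mu$ be any probability measure with $\mathbb E^\mu\|u\|_{L^4}^4<\infty$. For $\varepsilon>0$, the functional $\mathbb E^\mu S(\theta;u)+\frac\varepsilon2\|\theta-\theta_0\|^2$ has a unique minimizer $\theta_\varepsilon=(f_\varepsilon,a_\varepsilon)\in\Theta$. As $\varepsilon\to0$, we have $m_{\theta_\varepsilon}\to m_\mu$ in $L^2$ and $v_{a_\varepsilon}\to v_\mu$ in $L^1$.*

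We now turn to learning from finitely many pairs.

**Assumption 2.7.** $\mathbb E\|u\|_{L^4}^4<\infty$ and $\mathbb E D_{\rm KL}(\mu^{\boldsymbol d}\|\gamma)<\infty$.

For $k\ge\epsilon_0$, consider the closed convex set
$$\Theta_k=\{\theta:\|\theta-\theta_0\|\le k,\ \omega(a)\ge1/k\}.$$
Let $\theta^k(\boldsymbol d)$ equal $\theta^*(\mu^{\boldsymbol d})$ when this lies in $\Theta_k$, and $\theta_0$ otherwise. A network is a family of measurable maps $\theta_W:\mathbb R^{N_d}\to\Theta_k$, indexed by $W\in[-1,1]^{N_W}$, with $\|\theta_W(\boldsymbol d)-\theta_{W'}(\boldsymbol d)\|\le\ell\,|W-W'|_\infty$. Let $\widehat W$ minimize $\sum_{i=1}^{N_e}S(\theta_W(\boldsymbol d_i);u_i)$ over $N_e$ independent copies of $(u,\boldsymbol d)$.

**Theorem 2.8.** *Under Assumption 2.7, the expected excess loss $r=\mathbb E\,\mathcal E(\theta_{\widehat W}(\boldsymbol d);\mu^{\boldsymbol d})$ on fresh data satisfies*
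$$r\le\tau_k+C_k\inf_W\big(\mathbb E\|\theta_W(\boldsymbol d)-\theta^k(\boldsymbol d)\|^2\big)^{1/2}+C_k\sqrt{\frac{N_W\log(2+\ell)}{N_e}} .$$
*Here $\tau_k$ does not depend on the network and tends to zero as $k\to\infty$. The constant $C_k$ depends only on $k,\Omega,\alpha,\delta,\epsilon_0$ and $\mathbb E\|u\|_{L^4}^4$. Furthermore,*
$$\mathbb E\operatorname{err}(\theta_{\widehat W}(\boldsymbol d);\mu^{\boldsymbol d})\le(\mathbb E\|u\|^2)^{1/4}\sqrt{2r}+2r .$$

Ordinary networks make the middle term arbitrarily small. Apply $\tanh$ to each datum, use one hidden $\tanh$ layer to produce finitely many basis coefficients of $(f,a)$, and project onto $\Theta_k$. Networks with one such hidden layer are dense in $L^2$ of any finite measure (Hornik, 1991), and the projection is a contraction. Choosing $k$, then the network, then $N_e$ large, we recover the posterior mean and standard deviation to any accuracy.

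## 3. Examples

The training model of Jia et al. corresponds to a prior $\mu_0$ under which $u=\bar u_0+z$, with a random synthetic truth $\bar u_0$ and an independent $z\sim\gamma$. Suppose that $\mathbb E\|\bar u_0\|_{\mathcal H_0}^4<\infty$. Then $\mathbb E\|u\|_{L^4}^4<\infty$, and convexity gives $D_{\rm KL}(\mu_0\|\gamma)\le\frac12\mathbb E\|L_0\bar u_0\|^2$.

If the data have likelihood $p(\boldsymbol d|u)$, then for any probability density $q$,
$$\mathbb E D_{\rm KL}(\mu^{\boldsymbol d}\|\gamma)\le D_{\rm KL}(\mu_0\|\gamma)+\mathbb E\log\frac{p(\boldsymbol d|u)}{q(\boldsymbol d)} .$$
Taking a product of Cauchy densities for $q$, we see that Assumption 2.7 holds when $\mathbb E\log^+p(\boldsymbol d|u)$ and $\mathbb E\log(1+|\boldsymbol d|)$ are finite.

### 3.1 Inverse source problems

Let $H$ be bounded and linear, as in the elliptic and Helmholtz problems of Jia et al. Their Gaussian noise with inverse Gamma variances has a bounded Student density and a finite logarithmic moment, so the assumption holds. It also holds for multiplicative noise $d_i=(Hu)_i(1+c\eta_i)$, with $c>0$ and independent standard normal $\eta_i$, provided no component of $H$ is zero. Indeed, each $(Hu)_i$ then has a bounded density, so $\mathbb E\log^+|(Hu)_i|^{-1}<\infty$.

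### 3.2 A nonlinear problem

Let $w\in H_0^1(\Omega)$ solve $-\nabla\cdot(e^u\nabla w)=g$ with $g\in L^2$. Observe finitely many bounded linear functionals of $w$ with Gaussian or Student noise. The clean data are bounded by $Ce^{\|u\|_\infty}$. Since $\gamma$ is carried by $C(\bar\Omega)$, we have $\mathbb E\|u\|_\infty<\infty$. Assumption 2.7 thus holds at every positive noise level, whatever the shape of the posterior.

## 4. Conclusion

The VINet family, extended to $\mathcal A$, contains exactly one measure with the mean and variance function of any posterior at finite KL divergence from $\gamma$. The loss (2.1) learns that measure from simulated pairs, and the original objective in general does not.

Several things are not claimed. Correlations between distinct points need not be matched. The case $\alpha>2$ is not covered, because the proof uses positivity of the heat kernel. Theorem 2.8 concerns a global empirical minimizer, and convexity in $\theta$ does not imply convexity in the weights. We report no numerical experiments.

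## 5. Appendix

### 5.1 Heat kernels and notation

Put $\kappa=n/\alpha\in(0,2)$ and $\beta=1-\kappa/2\in(0,1)$. Write $P_t=e^{-tB}$ and $R_\lambda=(B+\lambda)^{-1}$. The kernel $p_t$ of $P_t$ is symmetric and nonnegative, and $P_t1=1$. We use the classical bounds
$$c\,t^{-\kappa}\mathbf 1_{\{|x-y|\le t^{1/\alpha}\}}\le p_t(x,y)\le Ct^{-\kappa}\big(1+t^{-1/\alpha}|x-y|\big)^{-n-\alpha}\qquad(0<t\le2), \tag{5.1}$$
$$\operatorname{Lip}(P_tg)\le Ct^{-1/\alpha}\|g\|_\infty\qquad(t>0). \tag{5.2}$$
For $\alpha=2$, they follow from the two-sided Gaussian bounds for the Neumann heat kernel (Gyrya and Saloff-Coste, 2011) and its gradient estimate (Lunardi, 1995, Chapter 3). On a box they follow by reflection. For $\alpha<2$, they follow by integration against the $\alpha/2$-stable subordinator, using the stable kernel bound of Blumenthal and Getoor (1960).

The Dirichlet form is $Q(w)=\|B^{1/2}w\|^2=\int\Gamma(w)$. Here $\Gamma(w)=\delta|\nabla w|^2$ if $\alpha=2$. If $\alpha<2$, subordination gives
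$$\Gamma(w)(x)=\tfrac12\int(w(x)-w(y))^2J(x,y)\,dy,\qquad 0\le J(x,y)\le C|x-y|^{-n-\alpha},$$
with $J$ symmetric. In both cases, bounded $w,\psi$ in the form domain satisfy
$$Q(w^2,\psi)=2Q(w,w\psi)-2\int\psi\,\Gamma(w). \tag{5.3}$$

Operators act componentwise on $\ell^2$-valued functions $X=(X_j)$. We write $X\cdot Y$ and $|X|$ for the pointwise inner product and norm, and put $\Gamma(X)=\sum_j\Gamma(X_j)$. Testing against unit vectors extends (5.2) to such functions. Since $\Gamma^{1/2}$ is a pointwise seminorm, we obtain
$$\Gamma(P_tX)\le Ct^{-1}\|X\|_\infty^2,\qquad\Gamma(R_\lambda X)\le C\lambda^{-1}\|X\|_\infty^2. \tag{5.4}$$

We identify a Hilbert–Schmidt operator $T$ with the function $((Te_j)(x))_j$, where $(e_j)$ is an orthonormal basis. Then:

- $|T|^2(x)=\int T(x,y)^2dy$, and $\|T\|$ is the Hilbert–Schmidt norm;
- $T\cdot T'$ is the diagonal of the kernel of $TT'^*$;
- $|TM|\le\|M\|_{\rm op}|T|$ pointwise for every bounded operator $M$.

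As $|P_t|^2=p_{2t}(x,x)\le C(1+t^{-\kappa})$, integration in $t$ and (5.2) show that $R_\lambda$ is a continuous $\ell^2$-valued function, with
$$|R_\lambda|\le C\lambda^{-\beta}\qquad(\lambda\ge1). \tag{5.5}$$
It vanishes nowhere, because $R_\lambda1=1/\lambda$.

Consequently $\mathcal H_0$ embeds compactly in $C(\bar\Omega)$, and $\|aR_\lambda\|\le C\lambda^{-\beta}\|a\|$. By the Kato–Rellich theorem, $L_a$ is self-adjoint on $\mathcal H_0$ and bounded below. The function $\omega$ is an infimum of continuous affine functions of $a$, so it is concave and weakly upper semicontinuous.

For $a\in\mathcal A$, we have $G_a=R_1M$ with $M=(B+1)G_a$ bounded and invertible. Hence $v_a=|G_a|^2$ is continuous and positive. Finally, $\|bG_{a+\lambda}\|_{\rm op}\le\|bG_a\|\le C_a\|b\|$ for all $\lambda\ge0$, so $\mathcal A$ is open.

### 5.2 Estimates at a given scale

For $\Lambda\ge1$, define
$$[X]_\Lambda^2=\big\|\Lambda^2R_\Lambda^2(|X|^2)\big\|_\infty,\qquad\Omega_r(x)=\{y\in\Omega:|y-x|<r\}.$$
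The norm $[X]_\Lambda$ is continuous in $\Lambda$. Clearly $[X]_\Lambda\le\|X\|_\infty$, and Jensen's inequality gives $[P_tX]_\Lambda\le[X]_\Lambda$.

**Lemma 5.1.** *We have $[X]_\Lambda^2\asymp\sup_x\Lambda^\kappa\int_{\Omega_r(x)}|X|^2$, where $r=\Lambda^{-1/\alpha}$. In particular, $[X]_1\asymp\|X\|\le C[X]_\Lambda$, and*
$$[X]_\Lambda\le C(\Lambda/\lambda)^{1-\beta}[X]_\lambda\qquad(1\le\lambda\le2\Lambda). \tag{5.6}$$
*For $t>0$ and $\lambda\ge\Lambda$,*
$$P_t(|X|^2)\le C\big(1+(\Lambda t)^{-\kappa}\big)[X]_\Lambda^2,\qquad\|R_\lambda X\|_\infty\le C\lambda^{-\beta}\Lambda^{\beta-1}[X]_\Lambda. \tag{5.7}$$
*The operators $aR_\Lambda$ and $R_\Lambda a:=(aR_\Lambda)^*$ satisfy*
$$\|aR_\Lambda\|_{\rm op}\le C\Lambda^{-1}[a]_\Lambda,\qquad[R_\Lambda a]_\Lambda\le C\Lambda^{-\beta}[a]_\Lambda. \tag{5.8}$$

**Proof.** For $t\le1/\Lambda$, sum the upper bound in (5.1) over cubes of side $r$. This gives the first estimate in (5.7), with the supremum of local averages in place of $[X]_\Lambda^2$. Larger $t$ follow by contraction. Now use $R_\Lambda^2=\int_0^\infty te^{-\Lambda t}P_t\,dt$. Since $\kappa<2$, we get one direction of the equivalence. The lower bound in (5.1) for $t\in[1/\Lambda,2/\Lambda]$ gives the other. The second estimate in (5.7) follows from the first by integration.

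For (5.8), note that
$$\|aP_tw\|^2\le\int w^2P_t(a^2),\qquad\int p_t(x,y)^2a(y)^2dy\le C(1+t^{-\kappa})P_t(a^2)(x).$$
Take square roots and norms, and integrate against $e^{-\Lambda t}$. ∎

**Lemma 5.2.** *Let $\zeta\ge\Lambda\ge1$, $X_j\in L^2$ and $c_j\ge0$, and put $cX=(c_jX_j)$. If $\|R_\lambda X\|_\infty\le C_X\lambda^{-\beta}$ for all $\lambda\ge\zeta$, then*
$$\Big[\sum_jc_j\Gamma(R_\zeta X_j)\Big]_\Lambda\le CC_X\zeta^{-\beta}[cX]_\Lambda .$$

**Proof.** For fixed $x$, the weight $\psi=\Lambda^2R_\Lambda^2(x,\cdot)$ lies in $\mathcal H_0$, and both $\psi$ and $(B+\Lambda)\psi$ are nonnegative. By (5.3),
$$\int\psi\,\Gamma(w)\le\int\psi\,w\,(B+\lambda)w\qquad(w\in\mathcal H_0,\ \lambda\ge\Lambda).$$
Taking $w=R_\lambda^2c_jX_j$ and summing gives $[\Gamma(R_\lambda^2cX)^{1/2}]_\Lambda\le\lambda^{-3/2}[cX]_\Lambda$. By (5.4), we also have $\Gamma(R_\lambda^2X)^{1/2}\le CC_X\lambda^{-1/2-\beta}$. The Cauchy–Schwarz inequality in $j$ yields
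$$\Big[\sum_jc_j\Gamma(R_\lambda^2X_j)\Big]_\Lambda\le CC_X\lambda^{-2-\beta}[cX]_\Lambda .$$
The map $Y\mapsto[\sum_jc_j\Gamma(Y_j)]_\Lambda^{1/2}$ is a seminorm, and $R_\zeta=\int_\zeta^\infty R_\lambda^2\,d\lambda$. Minkowski's inequality completes the proof. ∎

With $c_j=1$ and (5.7), the lemma gives
$$[\Gamma(R_\zeta X)]_\Lambda\le C\zeta^{-\beta}\Lambda^{\beta-1}[X]_\Lambda^2. \tag{5.9}$$
Thus, if $Y$ and $BY$ belong to $L^2(\Omega;\ell^2)$, then $Y$ is continuous and $\Gamma(Y)\in L^2$. By (5.3) and the closedness of $B$, we then have $|Y|^2\in\mathcal H_0$ and
$$B|Y|^2=2Y\cdot BY-2\Gamma(Y). \tag{5.10}$$

Next let $T=\sum_jt_j\,e_j\otimes e_j$ be self-adjoint and Hilbert–Schmidt. The diagonal of $R_\Lambda TR_\Lambda$ is
$$\mathcal D_\Lambda T=(R_\Lambda T)\cdot R_\Lambda=\sum_jt_j(R_\Lambda e_j)^2 .$$
Lemma 5.2 with $X_j=e_j$ and $c_j=|t_j|$, together with (5.5), gives
$$\Big[\sum_j|t_j|\Gamma(R_\zeta e_j)\Big]_\Lambda\le C\zeta^{-\beta}[T]_\Lambda. \tag{5.11}$$
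Applying (5.10) term by term, we find that $\mathcal D_\Lambda T\in\mathcal H_0$ and
$$(B+2\Lambda)\mathcal D_\Lambda T=2\,T\cdot R_\Lambda-2\sum_jt_j\Gamma(R_\Lambda e_j),\qquad[B\mathcal D_\Lambda T]_\Lambda\le C\Lambda^{-\beta}[T]_\Lambda. \tag{5.12}$$
In particular, $\mathcal D_1$ is a bounded linear map into $\mathcal H_0$. With $M$ as above, $M-I=-(a-1)G_a$ is Hilbert–Schmidt, so
$$v_a-v_1=\mathcal D_1(MM^*-I)\in\mathcal H_0. \tag{5.13}$$
Hence $v_a\in\mathcal V$ for every $a\in\mathcal A$.

**Lemma 5.3.** *There is $c_0>0$ such that, if $a\in\mathcal A$ and $[a]_\Lambda\le c_0\Lambda$, then for $\lambda\in\{\Lambda,2\Lambda\}$,*
$$|G_{a+\lambda}|\le C\Lambda^{-\beta},\qquad[B(v_{a+\lambda}-v_1)]_\Lambda\le C\Lambda^{1-\beta}.$$

**Proof.** Write $R=R_\lambda$ and $G=G_{a+\lambda}$. By (5.8), we may choose $c_0$ so that $\|aR\|_{\rm op}\le1/2$. From $G=R(I+aR)^{-1}$ and $Ga=Ra(I+Ra)^{-1}$ we get
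$$|G|\le2|R|,\qquad|Ga|\le2|Ra|,\qquad\|Ga\|_{\rm op}\le1 .$$
Now $G^2=R(I+T)R$ with $T=-aG-Ga+(aG)(Ga)$, so $|T|\le4|a||R|+2|Ra|$. By (5.5), (5.6), (5.8) and (5.12),
$$[B(v_{a+\lambda}-v_\lambda)]_\Lambda\le C\Lambda^{1-2\beta}.$$
Also $v_1-v_\lambda=2\int_1^\lambda\mathcal D_sR_s\,ds$. By (5.12) and (5.6),
$$[B(v_1-v_\lambda)]_\Lambda\le C\int_1^{2\Lambda}(\Lambda/s)^{1-\beta}s^{-2\beta}ds\le C\Lambda^{1-\beta}.\qquad∎$$

### 5.3 The a priori estimate

The following estimate is the main step. We remove the high frequencies of the field, which carry its infinite energy. What remains is a Hilbert-valued map that almost solves the harmonic map equation into a sphere, and its values have nonnegative inner products. This positivity prevents concentration.

Sphere-valued maps built from eigenfunctions, with spectral positivity as an energy bound, appear in Karpukhin and Stern (2024) and Vinokurov (2025). Averaging superharmonic components goes back to regularity theory for elliptic systems (Caffarelli, 1982). No result of these papers is needed below.

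**Proposition 5.4.** *For every $K>0$, the set of $a\in\mathcal A$ with $v_a\ge1/K$ and $\|v_a-v_1\|_{\mathcal H_0}\le K$ is bounded in $L^2$.*

**Proof.** Suppose that $\|a\|\to\infty$ along a sequence in this set. The ratio $[a]_\Lambda/\Lambda$ is continuous in $\Lambda$. It eventually exceeds $c_0$ at $\Lambda=1$, and for fixed $a$ it tends to zero as $\Lambda\to\infty$ by (5.6). Choose $\Lambda$ with
$$[a]_\Lambda=c_0\Lambda. \tag{5.14}$$
Then $\Lambda\to\infty$, since $\|a\|\le C[a]_\Lambda$. Below, $C$ and $c$ depend only on $K,\Omega,\alpha,\delta$. The symbol $o(1)$ refers to the sequence, with all auxiliary parameters fixed, and is uniform in space.

**Step 1: the low-frequency map.** For $s>0$, put
$$\chi(s)=s^{-2}-2(s+\Lambda)^{-2}+(s+2\Lambda)^{-2}=\int_0^\infty t(1-e^{-\Lambda t})^2e^{-st}\,dt .$$
Let $U=\chi(L_a)^{1/2}$ and $F=L_aU$. Since $\chi(s)\le\min(s^{-2},6\Lambda^2s^{-4})$, the operator $(L_a+\Lambda)F$ has norm at most $C\Lambda$. Lemma 5.3 gives $|F|\le C\Lambda^{1-\beta}$.

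The function $\rho=|U|^2$ equals $v_a-2v_{a+\Lambda}+v_{a+2\Lambda}$. By the same lemma, for large $\Lambda$,
$$c\le\rho\le C,\qquad[B\rho]_\Lambda\le C\Lambda^{1-\beta}.$$
As $BU=F-aU$, the map $U$ is continuous, and (5.10) gives
$$a=g-q,\qquad q=\frac{\Gamma(U)}\rho\ge0,\qquad g=\frac{U\cdot F-B\rho/2}\rho .$$
Consequently, with $Z=F-gU$,
$$BU=qU+Z,\qquad[g]_\Lambda+[Z]_\Lambda+[B\rho]_\Lambda=o(\Lambda). \tag{5.15}$$

Since $Q(|w|)\le Q(w)$, the Beurling–Deny criterion shows that $e^{-tL_a}$ preserves positivity. Hence the kernel $U(x)\cdot U(y)$ of $\chi(L_a)$ is nonnegative. Let $\mathcal K\subset\ell^2$ be the closed convex cone generated by the values of $U$. Then
$$|X|^2+|Y|^2\le|X+Y|^2\qquad(X,Y\in\mathcal K). \tag{5.16}$$

**Step 2: the map barely oscillates.** We claim that, for each fixed $\tau\ge1$,
$$\|U-P_{\tau/\Lambda}U\|_\infty=o(1). \tag{5.17}$$
Fix $\eta\in(0,1)$ and an integer $N\ge\eta^{-2\kappa-2}$. Set $t_j=(2/\eta)^j\tau/\Lambda$ for $0\le j\le N$, so that eventually $t_N\le1$. Define
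$$V_t=\int_0^tP_s(qU)\,ds .$$
The functions $P_tU$ and $V_{t+t'}-V_t=P_tV_{t'}$ take values in $\mathcal K$. By (5.7) and (5.15), uniformly for $t\le t_N$,
$$U=P_tU+V_t+o(1),\qquad\rho=P_t\rho+o(1). \tag{5.18}$$
In particular, $|V_t|\le C$ for these $t$.

Fix $x\in\Omega$. By (5.16),
$$\sum_{j<N}|V_{t_{j+1}}(x)-V_{t_j}(x)|^2\le|V_{t_N}(x)|^2\le C .$$
Choose $j$ whose summand is at most $C/N$, and put $t=t_j$ and $r=t^{1/\alpha}$. Since $t+t/\eta\le t_{j+1}$, (5.16) gives
$$|P_tV_{t/\eta}(x)|\le CN^{-1/2}.$$

Let $y\in\Omega_{r/2}(x)$. By (5.1), we have $p_{\eta t}(y,z)\le C\eta^{-\kappa}p_t(x,z)$ for $z\in\Omega_r(x)$, and $p_{\eta t}(y,\cdot)$ has mass at most $C\eta$ outside $\Omega_r(x)$. Using (5.16) on the inner part, we obtain
$$|P_{\eta t}V_{t/\eta}(y)|\le C\eta^{-\kappa}N^{-1/2}+C\eta\le C\eta. \tag{5.19}$$

We next use $L_a>0$. For $z\in\mathbb R^n$, let $\varphi$ be a cutoff equal to one on $\Omega_r(z)$, vanishing outside $\Omega_{2r}(z)$, and with Lipschitz constant $1/r$. The spectral theorem gives $Q(\varphi)\le\delta\|\nabla\varphi\|^\alpha\|\varphi\|^{2-\alpha}\le Cr^n/t$. Since $r\ge\Lambda^{-1/\alpha}$ and $t\Lambda$ stays bounded, eventually
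$$\int_{\Omega_r(z)}q\le Q(\varphi)+\int g\varphi^2\le Cr^n\big(t^{-1}+[g]_\Lambda\big)\le Cr^n/t .$$
By (5.1), $p_s$ is dominated by a convolution kernel of bounded mass. Therefore
$$\int_{\Omega_{r/2}(x)}|V_{\eta t}|\le C\int_0^{\eta t}\int_{\Omega_r(x)}P_sq\,dy\,ds\le C\eta r^n .$$
As $|\Omega_{r/2}(x)|\ge cr^n$, some $y\in\Omega_{r/2}(x)$ satisfies $|V_{\eta t}(y)|\le C\eta$.

Put $t'=\eta t+t/\eta\le t_N$. By (5.19), $|V_{t'}(y)|\le C\eta$, so (5.18) gives
$$|P_{t'}U(y)|^2\ge P_{t'}\rho(y)-C\eta-o(1).$$
By (5.2), both $P_{t'}U$ and $P_{t'}\rho$ change by at most $C\eta^{1/\alpha}\le C\eta^{1/2}$ between $y$ and $x$. Hence $|P_{t'}U(x)|^2\ge\rho(x)-C\eta^{1/2}-o(1)$. Using (5.16) twice and then (5.18),
$$|V_{t_0}(x)|^2\le|V_{t'}(x)|^2\le|P_{t'}U(x)+V_{t'}(x)|^2-|P_{t'}U(x)|^2\le C\eta^{1/2}+o(1).$$
Since $x$ and $\eta$ were arbitrary, (5.17) follows.

**Step 3: the contradiction.** Let $Y=U-P_{\tau/\Lambda}U$ and $\zeta=\tau\Lambda$. We have $[BU]_\Lambda=[F-aU]_\Lambda\le C\Lambda$. By (5.17), eventually
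$$[(B+\zeta)Y]_\Lambda\le2[BU]_\Lambda+\zeta\|Y\|_\infty\le C\Lambda .$$
Thus (5.9) gives $[\Gamma(Y)]_\Lambda\le C\tau^{-\beta}\Lambda$, while (5.4) gives $\Gamma(P_{\tau/\Lambda}U)\le C\Lambda/\tau$. It follows that
$$c_0\Lambda=[a]_\Lambda\le C[\Gamma(U)]_\Lambda+[g]_\Lambda\le C\tau^{-\beta}\Lambda+o(\Lambda).$$
The constant does not depend on $\tau$, so this is impossible for large $\tau$. ∎

### 5.4 Proof details

**Proof of Theorem 2.1 and Corollary 2.2.**

**Step 1: analyticity and injectivity.** We have $M=(I+(a-1)R_1)^{-1}$, so $M-I$ is an analytic function of $a$ with Hilbert–Schmidt values. By (5.13), the map $a\mapsto v_a$ is analytic into $\mathcal V$. With $G=G_a$, its derivative is
$$v'[b]=\mathcal D_1T_b=-2\,(GbG)\cdot G,\qquad T_b=-M(bG+Gb)M^* .$$
For $b\ne0$, we have $|bG|=|b|\sqrt{v_a}\not\equiv0$, and hence
$$\langle b,v'[b]\rangle=-2\|G^{1/2}bG\|^2<0 .$$
So $v'$ is injective. Integrating along segments of $\mathcal A$ gives
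$$\langle a-\tilde a,\,v_a-v_{\tilde a}\rangle<0\qquad(a\ne\tilde a). \tag{5.20}$$

**Step 2: local invertibility.** As Su and Liu (2026) do for the Kohn–Sham map, we show that the derivative is Fredholm of index zero. Put
$$\Xi(T)=\sum_jt_j\Gamma(R_1e_j),\qquad\mathcal Ib(x)=\int G(x,y)^2b(y)\,dy .$$
By (5.11) and (5.12), $\Xi$ is a bounded linear map into $L^2$. From $M^*R_1=G$ and $M=I-(a-1)G$ we get
$$T_b\cdot R_1=-bv_a-\mathcal Ib-(a-1)v'[b].$$
Therefore (5.12) reads
$$-\tfrac12(B+2)v'[b]=v_ab+\mathcal Ib+(a-1)v'[b]+\Xi(T_b).$$
Multiplication by $v_a$ is invertible on $L^2$. The other three terms are compact in $b$, for the following reasons.

- The spectral truncations $G^{(j)}$ of $G$ satisfy $|G-G^{(j)}|\to0$ uniformly, by Dini's theorem. By Schur's test, the finite-rank operators with kernels $G^{(j)}(x,y)^2$ converge to $\mathcal I$ in norm.
- The map $v'$ is bounded into $\mathcal H_0$, hence compact into $C(\bar\Omega)$, and $a-1\in L^2$.
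- The operator $\Pi=(\zeta-1)R_\zeta$ is compact, so $T\mapsto\Pi T\Pi$ is compact on Hilbert–Schmidt operators. Also $\Xi(\Pi T\Pi)=\sum_jt_j\Gamma(R_1e_j-R_\zeta e_j)$. By Cauchy–Schwarz and (5.11), $\|\Xi(T)-\Xi(\Pi T\Pi)\|\le C\zeta^{-\beta/2}\|T\|$. Letting $\zeta\to\infty$ shows that $\Xi$ is compact.

Thus $v':L^2\to\mathcal H_0$ is an injective Fredholm operator of index zero, hence an isomorphism. By the analytic inverse function theorem and (5.20), $a\mapsto v_a$ is an analytic diffeomorphism onto an open subset of $\mathcal V$.

**Step 3: surjectivity.** Suppose that $v_{a_j}\to v$ in $\mathcal V$. By Proposition 5.4, a subsequence of $a_j$ converges weakly to some $a\in L^2$. Since $\omega(a_j)^{-2}\le\int v_{a_j}$ and $\omega$ is weakly upper semicontinuous, $a\in\mathcal A$.

We conclude by Minty's argument. Passing to the limit in (5.20) gives $\langle a-\tilde a,v-v_{\tilde a}\rangle\le0$ for all $\tilde a\in\mathcal A$. Take $\tilde a=a\pm tb$, divide by $t$, and let $t\downarrow0$. This yields $v=v_a$. The image is therefore open and closed in the convex set $\mathcal V$, so it equals $\mathcal V$.

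**Step 4: the KL condition.** We use the Feldman–Hájek theorem (Da Prato and Zabczyk, 2014) in the following form. Let $m\in\mathcal H_0$, and let $T$ be self-adjoint and Hilbert–Schmidt with $I+T\ge c>0$. Then $\mathcal N(m,G_0(I+T)G_0)$ is equivalent to $\gamma$, and its KL divergence from $\gamma$ is
$$\tfrac12\|L_0m\|^2+\tfrac12\operatorname{tr}\big(T-\log(I+T)\big)<\infty .$$
Every $\nu_\theta$ has this form, because $L_0G_a=I-(a-a_0)G_a$ is invertible and differs from $I$ by a Hilbert–Schmidt operator. Thus statement 3 implies statement 1.

Conversely, let $D=D_{\rm KL}(\mu\|\gamma)<\infty$. In an eigenbasis $(e_i)$ of $B$, the coordinates $\langle u,L_0e_i\rangle$ are independent standard normals under $\gamma$. Under $\mu$, the entropy inequality shows that the first $j$ of them have finite second moments. Let $h_j$ be their mean and $I+T_j$ their covariance. Marginalization decreases the divergence, and Gaussians maximize entropy for a given covariance. Hence
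$$|h_j|^2+\operatorname{tr}\big(T_j-\log(I+T_j)\big)\le2D .$$
The eigenvalues of all the $T_j$ therefore lie in one compact subset of $(-1,\infty)$, on which $t-\log(1+t)\ge ct^2$. It follows that $m_\mu\in\mathcal H_0$, and that $\mu$ has covariance $G_0(I+T)G_0$ with $T$ Hilbert–Schmidt and $I+T\ge c>0$. Using $(\sqrt{1+t}-1)^2\le t-\log(1+t)$ and letting $j\to\infty$, we also get
$$\|L_0m_\mu\|^2+\|(I+T)^{1/2}-I\|^2\le2D. \tag{5.21}$$

With $M_0=(B+1)G_0$, we have $v_\mu-v_0=\mathcal D_1(M_0TM_0^*)\in\mathcal H_0$ and $v_\mu\ge cv_0$. Thus statement 1 implies statement 2.

For the corollary, let $a^*$ be the unique solution of $v_{a^*}=v_\mu$, and put $f^*=L_{a^*}m_\mu$. ∎

**Proof of Theorem 2.5.** Formula (2.2) follows because the derivative of $G_a$ in the direction $b$ is $-G_abG_a$.

Put $z=G_0\xi$ and $b=a-a_0$. Let $u=z+h$, where $h$ is any random element with $\mathbb E\|L_0h\|^2<\infty$. Then $u-u_\theta=h+G_a(bz-f)$, so
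$$\|L_a^{1/2}(u-u_\theta)\|^2=\langle h,L_0h\rangle+\int b(h^2+2hz)-2\langle f,h\rangle+\langle bz-f,G_a(bz-f)\rangle .$$
By the resolvent identity, $G_0bG_abG_0=G_a-G_0+G_0bG_0$. The last term above therefore has expectation $\langle f,G_af\rangle+\operatorname{tr}(G_a-G_0)+\mathbb E\int bz^2$. Hence
$$\mathbb E S(\theta;u)=\mathbb E\|L_a^{1/2}(u-u_\theta)\|^2-\mathbb E\langle h,L_0h\rangle. \tag{5.22}$$

The quantity $\mathbb E^\mu S$ depends on $\mu$ only through $m_\mu$ and $v_\mu$. We may thus evaluate it with $u=u_{\theta^*}$, for which $h=G_{a^*}(f^*-(a^*-a_0)z)$. This gives (2.3), or equivalently
$$\mathcal E=\|L_a^{1/2}(m_\theta-m_\mu)\|^2+\|L_a^{1/2}(G_a-G_{a^*})\|^2 .$$
This is positive unless $\theta=\theta^*$. For $\mu=\nu_{\theta'}$, it equals the gap between $S(\cdot\,;u)$ and its tangent plane at $\theta'$, which proves strict convexity.

Next evaluate $\mathbb E^\mu S$ with $u=m_\mu+G_0(I+T)^{1/2}\xi$. Since $S(\theta_0;u)=0$ and $L_0\ge\epsilon_0^{-1}$, (5.22) and (5.21) give
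$$\mathcal E(\theta_0;\mu)=-\mathbb E^\mu S(\theta^*;u)\le\epsilon_0\,\mathbb E\|L_0h\|^2\le2\epsilon_0D_{\rm KL}(\mu\|\gamma).$$

Finally, $|\sqrt{v_a}-\sqrt{v_{a^*}}|\le|G_a-G_{a^*}|$ pointwise, so $\operatorname{err}^2\le\mathcal E/\omega(a)$. Apply $(G_a-G_{a^*})L_a^{1/2}$ to a normalized lowest eigenfunction of $L_a$. This gives
$$\sqrt{\mathcal E}\ge\omega(a)^{-1/2}\big(1-\omega(a)/\omega(a^*)\big).$$
So either $\omega(a)\ge\omega(a^*)/2$ or $1/\omega(a)\le4\mathcal E$. As $\omega(a^*)^{-2}\le\|v_\mu\|_{L^1}$, in both cases
$$1/\omega(a)\le2\|v_\mu\|_{L^1}^{1/2}+4\,\mathcal E(\theta;\mu). \tag{5.23}$$
This proves (2.4). ∎

**Proof of Corollary 2.6.** Put $\mathcal M(\theta)=(-2m_\theta,\,m_\theta^2+v_a)$ and $y=(-2m_\mu,\,m_\mu^2+v_\mu)\in L^2\times L^2$.

The penalized functional is continuous and strongly convex, so its sublevel sets are bounded. On each of them $\mathcal E(\theta;\gamma)$ is bounded, because it differs from $\mathbb E^\mu S$ by a continuous affine function. By (5.23) for $\gamma$, $\omega(a)$ stays away from zero there. The sublevel sets are therefore weakly compact, and a unique minimizer exists. By (2.2), it satisfies
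$$\mathcal M(\theta_\varepsilon)-y=\varepsilon(\theta_\varepsilon-\theta_0).$$
For any $\theta'\in\Theta$, convexity gives $\langle\mathcal M(\theta_\varepsilon)-\mathcal M(\theta'),\theta_\varepsilon-\theta'\rangle\le0$. Combining these two relations yields
$$\|\mathcal M(\theta_\varepsilon)-\mathcal M(\theta')\|\le\|y-\mathcal M(\theta')\|+\varepsilon\|\theta'-\theta_0\| .$$

By (5.1), $P_tg\to g$ uniformly for continuous $g$, so $\mathcal H_0$ is dense in $C(\bar\Omega)$. Hence $m_\mu$ can be approximated in $L^4$ from $\mathcal H_0$, and $v_\mu$ in $L^2$ from $\mathcal V$. By Theorem 2.1, $\|y-\mathcal M(\theta')\|$ can be made arbitrarily small. Thus $\mathcal M(\theta_\varepsilon)\to y$, which implies the claim. ∎

**Proof of Theorem 2.8.** By (5.6), there is $\Lambda=\Lambda(k)$ with $[a]_\Lambda\le c_0\Lambda$ on $\Theta_k$. Lemma 5.3 and the identity $G_a=G_{a+\Lambda}(I+\Lambda G_a)$ then bound $v_a$ and $|m_\theta|$ uniformly on $\Theta_k$. By (2.2), $S(\cdot\,;u)$ is Lipschitz on $\Theta_k$ with constant
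$$\Phi(u)=C_k(1+\|u\|_{L^4}^2).$$
Since $S(\theta_0;u)=0$, we may enlarge $C_k$ so that also $|S|\le\Phi$.

The class of functions $S(\theta_W(\boldsymbol d);u)$ is thus covered by at most $N(s)=(2+C\ell/s)^{N_W}$ brackets of mean-square size $s(\mathbb E\Phi^2)^{1/2}$. The bracketing inequality (van der Vaart and Wellner, 1996, Theorem 2.14.2) bounds the expected uniform deviation between empirical and expected loss by
$$C\Big(\frac{\mathbb E\Phi^2}{N_e}\Big)^{1/2}\int_0^1\sqrt{1+\log N(s)}\,ds\le C_k\sqrt{\frac{N_W\log(2+\ell)}{N_e}} .$$
The expected loss and the expected excess loss differ by the finite constant $\mathbb E\,\mathcal E(\theta_0;\mu^{\boldsymbol d})$. So $r$ exceeds the smallest expected excess loss in the class by at most twice this deviation.

The map $\theta^k$ is measurable, because the inverse map in Theorem 2.1 is continuous. By Theorem 2.5, its expected excess loss is at most
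$$\tau_k=2\epsilon_0\,\mathbb E\big[D_{\rm KL}(\mu^{\boldsymbol d}\|\gamma)\,\mathbf 1_{\{\theta^*(\mu^{\boldsymbol d})\notin\Theta_k\}}\big],$$
which tends to zero by dominated convergence. The Lipschitz bound and the Cauchy–Schwarz inequality compare $\theta_W$ with $\theta^k$ and give the first assertion. The second follows from (2.4), the Cauchy–Schwarz inequality, and $\mathbb E\|v_{\mu^{\boldsymbol d}}\|_{L^1}\le\mathbb E\|u\|^2$. ∎

## References

- J. Adler and O. Öktem. Deep Bayesian inversion. arXiv:1811.05910, 2018.
- R. Baptista, H. Kaveh, and A. M. Stuart. Energy-based transport for amortized Bayesian inference. arXiv:2605.15407, 2026.
- Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, and F. Bach. Learning with differentiable perturbed optimizers. *NeurIPS*, 2020.
- M. Blondel, A. F. T. Martins, and V. Niculae. Learning with Fenchel–Young losses. *J. Mach. Learn. Res.*, 21, 2020.
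- R. M. Blumenthal and R. K. Getoor. Some theorems on stable processes. *Trans. Amer. Math. Soc.*, 95, 1960.
- L. A. Caffarelli. Regularity theorems for weak solutions of some nonlinear systems. *Comm. Pure Appl. Math.*, 35, 1982.
- G. Da Prato and J. Zabczyk. *Stochastic Equations in Infinite Dimensions*. Cambridge University Press, second edition, 2014.
- Y. Daon and G. Stadler. Mitigating the influence of the boundary on PDE-based covariance operators. *Inverse Probl. Imaging*, 12, 2018.
- P. Gyrya and L. Saloff-Coste. Neumann and Dirichlet heat kernels in inner uniform domains. *Astérisque*, 336, 2011.
- K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 4, 1991.
- J. Jia, Y. Wu, P. Li, and D. Meng. Variational inverting network for statistical inverse problems of partial differential equations. *J. Mach. Learn. Res.*, 24, 2023. arXiv:2201.00498.
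- M. Karpukhin and D. Stern. Existence of harmonic maps and eigenvalue optimization in higher dimensions. *Invent. Math.*, 236, 2024.
- R. Killip and M. Vişan. KdV is well-posed in $H^{-1}$. *Ann. of Math.*, 190, 2019.
- F. Lindgren, H. Rue, and J. Lindström. An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. *J. R. Stat. Soc. B*, 73, 2011.
- A. Lunardi. *Analytic Semigroups and Optimal Regularity in Parabolic Problems*. Birkhäuser, 1995.
- G. Papandreou and A. L. Yuille. Perturb-and-MAP random fields: using discrete optimization to learn and sample from energy models. *ICCV*, 2011.
- F. J. Pinski, G. Simpson, A. M. Stuart, and H. Weber. Algorithms for Kullback–Leibler approximation of probability measures in infinite dimensions. *SIAM J. Sci. Comput.*, 37, 2015.
- A. Schlosser et al. Neural posterior inference by Bayesian-informed losses. arXiv:2612.25367, 2026.
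- A. M. Stuart. Inverse problems: a Bayesian perspective. *Acta Numer.*, 19, 2010.
- Y. Su and X. Liu. Local well-posedness of Kohn–Sham inversion on closed manifolds. arXiv:2612.46419, 2026.
- S. M. Sutter, M. Penz, M. Ruggenthaler, R. van Leeuwen, and K. J. H. Giesbertz. Solution of the $v$-representability problem on a one-dimensional torus. *J. Phys. A*, 57:475202, 2024.
- S. M. Sutter, M. Penz, M. Ruggenthaler, R. van Leeuwen, and K. J. H. Giesbertz. $v$-representability on a one-dimensional torus at elevated temperatures. arXiv:2508.07784, 2025.
- A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- D. Vinokurov. Maximizing higher eigenvalues in dimensions three and above. arXiv:2506.09328, 2025.
- Z. Yue, H. Yong, Q. Zhao, L. Zhang, and D. Meng. Variational denoising network: toward blind noise modeling and removal. *NeurIPS*, 2019.
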